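# LDS: A Learning Algorithm for Randomly and Helpfully Labelled Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an algorithm LDS that learns finite automata from label queries, without an equivalence oracle. Like the incremental algorithm of [1], it uses distinguishing sequences. Suppose that a canonical automaton has $n$ states and $k$ input letters, and that each state carries one of $\ell$ labels chosen at random. We prove that for fixed $k,\ell\ge2$ the query complexity of exact learning is $n^{1+\log k/\log\ell+o(1)}$. This answers in the negative an open question of Angluin, Becerra-Bonache, Dediu and Reyzin [2]. For $k=\ell=2$ it replaces their bounds $\Omega(n\log n)$ and $O(n^5)$ by $n^{2+o(1)}$. A second version of LDS uses labels chosen by a teacher. For every $\eta>0$ it learns any automaton from $O(n\log^{1+\eta}n)$ queries with a constant number of labels, and it is optimal when $\log^\eta n\le\ell\le n$.

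**Index Terms:** Exact learning, label queries, distinguishing sequences, incremental learning, query complexity.

## I. Introduction

Black-box model inference has no equivalence oracle at its disposal. Yet output queries alone are inefficient, since a state hidden behind a combination lock can take exponentially many queries to find [3], [4]. The *label query* model of [2] asks how far a little information about the current state removes this difficulty.

In this model (i) each state of the target carries one of $\ell$ labels, and (ii) a query returns the output and the label of the state that it reaches. The transition graph is arbitrary. The labels are either *random*, or chosen by a *helpful* teacher. For a fixed input alphabet and constant $\ell$, counting shows that $\Omega(n\log n)$ queries are necessary. Two questions were left open in [2]:

1. Does a random labelling with $O(1)$ labels allow every automaton to be learned, with high probability, from $O(n\log n)$ queries?
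2. Does every automaton have a helpful labelling with $O(1)$ labels that allows this?

Our setting is learning by distinguishing sequences without an equivalence oracle, as in the IDS algorithm of Sindhu and Meinke [1]. IDS receives access strings one at a time and names their states by distinguishing strings. It is verified by relating its runs to those of a learner already known to be correct. Our approach is similar in these respects, but controls both the number of comparisons and the choice of states to be compared.

The result is an algorithm that we call *landmark distinguishing sequences* (LDS). Put
$$\alpha=\log k/\log\ell .$$
We settle Question 1, and determine the true exponent. Learning a randomly labelled canonical automaton with failure probability $\varepsilon\in[1/n,1/3]$ takes $n^{1+o(1)}(n/\varepsilon)^\alpha$ queries (Theorems 2 and 5). On Question 2 we fall slightly short. We come within a factor $\log^\eta n$, which may be placed either on the queries or on the labels (Theorem 4 and Corollary 2).

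Section II gives the preliminaries and the exploration procedure on which LDS rests. Section III presents the random and helpful versions of LDS and proves them correct. Section IV proves the lower bounds and compares the results. Section V concludes.

### A. Related Work

The closest work is [2]. For random labels with $\ell$ a power of $k$, it gives a learner using $O(kn^{1+4\alpha}\varepsilon^{-2\alpha})$ queries. In particular a large constant number of labels gives $O(n^{1+\eta})$ queries. For helpful labels, [2] encodes a spanning tree in the labels and runs Angluin's ID algorithm [4], at a cost of $O(kn^2)$ queries. It reaches $O(kn\log n)$ for a restricted class of automata of bounded in-degree. We reuse the spanning tree encoding. We know of no later improvement of these bounds.

Trakhtenbrot and Barzdin' [5] showed that random outputs on an arbitrary graph yield distinguishing strings of logarithmic length; see also [6]. Proposition 1 below is their argument. Applied to all pairs of states it gives the exponent $1+2\alpha$. The main difficulty is to avoid this union bound over $n^2$ pairs. Work on random transition graphs, such as [7] and [8], concerns a different model.

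Several familiar devices appear in our proofs. These are discrimination trees [9], the equivalence argument of Hopcroft and Karp [10], the logarithmic method of Bentley and Saxe [11], and Moore's combination locks [3]. Our recursively sampled landmarks resemble those used in distance oracles [12].

## II. Preliminaries

### A. Notation and concepts for labelled automata

The input alphabet $\Sigma$ has $k\ge2$ letters, and $\lambda$ is the empty string. We regard $k$ as fixed, so hidden constants may depend on it. Logarithms are to base 2 unless marked otherwise.

An *automaton* $A$ has a finite state set $Q$, an initial state $q_0$, a deterministic transition function and an output function $\gamma$ on $Q$. A DFA is the case of binary outputs. We write $qw$ for the state reached from $q$ on the string $w$, and $[x]$ for $q_0x$. All states are reachable. We call $A$ *canonical* if for all $p\ne q$ there is a string $w$ with $\gamma(pw)\ne\gamma(qw)$.

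A *labelling* is a map $\varphi:Q\to\{1,\dots,\ell\}$, where $\ell\ge2$. It is *random* if its values are independent and uniform. The *label query* $x$ returns $(\gamma([x]),\varphi([x]))$. The learner knows $\ell$ and a bound $n\ge|Q|$. It must return an automaton that has the same output as $A$ on every string. Probabilities are over the labelling and the learner's coins.

The *signature* of a state is
$$\sigma_d(q)=\big((\gamma(qu),\varphi(qu)):|u|<d\big).$$
Reading $\sigma_d([x])$ takes fewer than $k^d$ queries.

**Proposition 1.** *Fix states $p,q$ and let $\varphi$ be random. The probability that $\sigma_d(p)=\sigma_d(q)$, although some string leads from $p$ and $q$ to different values of $(\gamma,\varphi)$, is at most $\ell^{-d}$. In particular, if $A$ is canonical and $p\ne q$, then $\Pr[\sigma_d(p)=\sigma_d(q)]\le\ell^{-d}$.*

*Proof.* Let $E_j$ be the equivalence relation generated by the pairs $(pu,qu)$ with $|u|<j$. These relations increase with $j$ and do not depend on $\varphi$. The signatures agree exactly when $(\gamma,\varphi)$ is constant on each class of $E_d$.

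Suppose that $E_{j+1}=E_j$ for some $j<d$. Then $E_j$ contains $(p,q)$ and is preserved by every letter. So it contains every pair $(pu,qu)$, and the event is empty. Otherwise $E_d$ has at most $|Q|-d$ classes, and $\varphi$ is constant on all of them with probability at most $\ell^{-d}$. ∎

### B. The ID and IDS algorithms

ID [4] receives a *live complete* set $P$, which contains a string reaching each live state of a DFA. It names every string of $P\cup P\Sigma$ by its responses to a set of distinguishing strings. It enlarges this set until the names define a quotient automaton. IDS [1] maintains such names while $P$ grows one string at a time. Both algorithms apply up to $n$ distinguishing strings to every string that they name, and so may use quadratically many queries.

### C. Differences between IDS and LDS

LDS finds its own access strings, and gives each of them its own small set of distinguishing strings. This set is produced by Algorithm 1. The algorithm is parametrised by a rule that assigns a set $\Lambda(\rho)$ of *landmark* states to the record $\rho$ written so far.

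> **Algorithm 1: Exploration of a state $q$**
>
> Start with an empty record $\rho$, no open strings, and a queue containing $\lambda$. While the queue is not empty, remove its first string $w$ and perform one *step*:
>
> 1. If $qw=qv_i$ for an open string $v_i$, append "repeat $i$" to $\rho$.
> 2. Otherwise, if $qw\in\Lambda(\rho)$, append "landmark $qw$".
> 3. Otherwise make $w$ the next open string, append "open $\gamma(qw)$", and put $wb$ on the queue for each $b\in\Sigma$, in a fixed order.

The positions of the "open" entries determine which strings are processed. The states $qv_i$ at the open strings are pairwise distinct. An exploration that is stopped as soon as it has $N$ open strings takes at most $1+k(N-1)\le kN$ steps.

A record is *complete* if its queue is empty. A state $p$ *fits* a record if, for each processed string $w$, it satisfies the corresponding equation:

- $pw=pv_i$ for the entry "repeat $i$";
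- $pw=s$ for the entry "landmark $s$";
- $\gamma(pw)=y$ for the entry "open $y$".

Fitting imposes no inequations. Every state fits its own record.

**Proposition 2.** *In a canonical automaton at most one state fits a given complete record.*

*Proof.* Let $p$ and $q$ fit it. Consider the relation that consists of equality and the pairs $(pv,qv)$ with $v$ open. Related states have equal outputs, and $(pw,qw)$ is related for every processed $w$. By completeness, $\lambda$ and every $vb$ with $v$ open have been processed. So the relation contains $(p,q)$ and is preserved by every letter. Hence $p=q$. ∎

## III. Correctness of the LDS Algorithm

The two versions of LDS differ in how they choose landmarks. We treat the random version first.

### A. Random labels

Let $A$ be canonical and let $1/n\le\varepsilon\le1/3$. By increasing $n$ we may assume that it exceeds a suitable constant depending on $k$. Put
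$$N=\lceil10\log n\rceil,\quad B=kN,\quad L=\big\lceil2^{\sqrt{\log n\log\log n}}\big\rceil,\quad R=\lceil10L\ln n\rceil,$$
$$Z=(k+2)\,n\,(1+\log n)\,(B+1)^{\lfloor\log_Ln\rfloor},\qquad d=\left\lceil\log_\ell\frac{2ZN(B+R)}{\varepsilon}\right\rceil .$$
Each of $N$, $B$, $R$ and $Z/n$ is $2^{O(\sqrt{\log n\log\log n})}$. In particular we may assume $ZB\le n^2$.

A *dictionary* stores a nonempty list $U$ of strings, which may contain repetitions. Given $x$, it should return the index of the first entry $x'$ with $[x']=[x]$, or $\bot$ if there is none. Algorithm 2 builds it as a tree whose nodes are records. The landmarks of each node are kept in a smaller dictionary.

> **Algorithm 2: The dictionary**
>
> BUILD($U$). The root is the empty record and holds $U$. A node whose record is complete, or has $N$ open strings, is a leaf. At any other node, with list $K$ and next string $w$:
>
> 1. Draw $\lfloor|K|/L\rfloor$ entries $x$ of $K$ independently and uniformly. If any are drawn, BUILD a dictionary for the resulting strings $xw$. The states $[xw]$ are the landmarks of this node.
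> 2. Perform the next exploration step for each entry $x$ of $K$. Decide line 2 of Algorithm 1 by calling FIND($xw$) in the dictionary of this node, if it has one. A landmark is named by the index returned.
> 3. Create a child for each outcome that occurs, holding the entries with that outcome in their original order.
>
> FIND($x$). Explore $[x]$ in the same way, descending from the root.
>
> 1. If an outcome has no child, return $\bot$.
> 2. At a complete leaf, return the index of its first entry.
> 3. At any other leaf, return the index of its first entry $x'$ that passes the *leaf test* against $x$, or $\bot$ if none does.

We consider two implementations of the tests. In *ideal LDS*, an oracle decides the *repeat tests* $[xw]=[xv_i]$ of Algorithm 1, and the leaf test is $[x']=[x]$. In *real LDS*:

- a repeat test passes if $\sigma_d([xw])=\sigma_d([xv_i])$;
- a leaf test passes if $\sigma_d([x'])=\sigma_d([x])$ and $\varphi([x'v_i])=\varphi([xv_i])$ for all $N$ open strings $v_i$.

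Real LDS reads the signature of $[xw]$ at each step, which supplies all the information that it needs. Both implementations use the following main loop.

> **Algorithm 3: LDS for random labels**
>
> 1. Start with the list $P=(\lambda)$. Keep $P$ divided into consecutive blocks, whose lengths are the decreasing powers of two in the binary expansion of $|P|$. BUILD a dictionary for each block when it is formed.
> 2. For each $x\in P$ in turn, and each $b\in\Sigma$, call FIND($xb$) in every block. If an entry is found, make the first such entry the $b$-successor of $x$. Otherwise append $xb$ to $P$ and make it the $b$-successor of $x$.
> 3. Return the automaton with state set $P$, initial state $\lambda$, these transitions, and outputs $\gamma([x])$.

**Proposition 3.** *(i) In both implementations the strings of $P$ reach distinct states, so $|P|\le n$. (ii) Ideal LDS returns an automaton isomorphic to $A$. (iii) For fixed coins, the run of ideal LDS does not depend on $\varphi$.*

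*Proof.* The result of a test depends only on the states involved, and equal states always pass. By induction on the length of the list, strings reaching the same state follow the same path in a dictionary and receive the same answer. Hence FIND($x$) never returns $\bot$ if some entry reaches $[x]$. This proves (i).

In ideal LDS every dictionary is correct, by the same induction. Indeed the landmarks are recognised correctly, so Proposition 2 applies at complete leaves, and at other leaves the test is exact. Algorithm 3 is then a breadth-first search of $A$, which proves (ii). Ideal LDS never consults a label, which proves (iii). ∎

Next we count explorations, including those made in recursive calls.

**Proposition 4.** *Every run of either implementation performs at most $Z$ explorations.*

*Proof.* We show by induction on $r$ that, for a list of length $m<L^{r+1}$, FIND performs at most $(B+1)^r$ explorations and BUILD at most $2m(B+1)^r$. For $r=0$ there are no recursive calls and the claim is clear.

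Let $r>0$. An exploration has at most $B$ steps, and each step makes at most one call to a dictionary of length less than $L^r$. So FIND performs at most $1+B(B+1)^{r-1}\le(B+1)^r$ explorations. The same bound holds for routing one entry during BUILD.

The nodes at any one depth hold at most $m$ entries in total, so their dictionaries have total length at most $m/L\le m/2$. Internal nodes occur at no more than $B$ depths. Thus BUILD performs at most
$$m(B+1)^r+B\cdot\frac m2\cdot2(B+1)^{r-1}\le2m(B+1)^r$$
explorations.

Algorithm 3 calls FIND at most $kn(1+\log n)$ times. Each string belongs to at most $1+\log n$ blocks over time, since the length of its block at least doubles at each change. Taking $r=\lfloor\log_Ln\rfloor$ gives the bound. ∎

We can now compare the two implementations. Only $n^{1+o(1)}$ tests rely on signatures, and the pairs of states involved are independent of the labels.

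**Theorem 1 (Simulation Theorem).** *Run real and ideal LDS with the same coins. With probability at least $1-\varepsilon$ they perform the same tests with the same results.*

*Proof.* We first consider the coins in the ideal run. At an internal node with list $K$ and next string $w$, call a state $s$ *popular* if at least $R$ entries $x$ of $K$ have $[xw]=s$. If such a state exists then $|K|\ge R\ge L$, so at least $|K|/(2L)$ entries are drawn. Conditionally on the earlier history, the probability that $s$ does not become a landmark is at most
$$(1-R/|K|)^{|K|/(2L)}\le e^{-R/(2L)}\le n^{-5}.$$
The run creates at most $ZB\le n^2$ internal nodes, and there are at most $n$ states. So, except with probability $n^{-2}$, every popular state is a landmark of its node. Fix coins for which this holds. By Proposition 3(iii) the ideal run is now fixed, while $\varphi$ is still random.

If the runs diverge, their first difference is at a test of the ideal run where two distinct states pass the real test. We divide the tests of the ideal run between distinct states into three kinds.

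*Repeat tests.* There are at most $BN$ of these per exploration. By Proposition 1 each passes with probability at most $\ell^{-d}$.

*Near leaf tests.* Call the leaf test of $x'$ against $x$ *near* if $[x'v_i]=[xv_i]$ for some open string $v_i$. Consider the node at which $v_i$ was opened. It holds $x'$. The state $[xv_i]$ is not a landmark there, so it is not popular. Hence each $i$ accounts for fewer than $R$ entries $x'$, and there are at most $NR$ near tests per exploration. By Proposition 1 each passes with probability at most $\ell^{-d}$.

*Far leaf tests.* In the remaining tests $[x'v_i]\ne[xv_i]$ for every $i$. The $N$ states $[xv_i]$ are distinct. So the equivalence relation generated by the pairs $([x'v_i],[xv_i])$ has at least $N$ states in classes of size two or more. It therefore has at most $|Q|-N/2$ classes. The test passes only if $\varphi$ is constant on each class, which has probability at most $\ell^{-N/2}\le n^{-5}$. There are at most $n$ such tests per exploration.

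By Proposition 4 the total probability of divergence is at most
$$n^{-2}+ZN(B+R)\ell^{-d}+Zn\cdot n^{-5}\le2n^{-2}+\varepsilon/2\le\varepsilon.\qquad∎$$

**Theorem 2 (Correctness Theorem, random labels).** *Let $\ell\ge2$ and $1/n\le\varepsilon\le1/3$. Let $A$ be a randomly labelled canonical automaton with at most $n$ states. Real LDS returns an automaton isomorphic to $A$ with probability at least $1-\varepsilon$. It runs in polynomial time and always makes at most*
$$n\,(n/\varepsilon)^{\alpha}\,2^{O(\sqrt{\log n\log\log n})}$$
*label queries.*

*Proof.* Correctness follows from Theorem 1 and Proposition 3(ii). By Proposition 4 the number of queries is at most
$$ZBk^d\le ZBk\,\big(2ZN(B+R)/\varepsilon\big)^\alpha .$$
Since $\alpha\le\log k$, this is the stated bound. The remaining work is polynomial in $n$ and the number of queries. ∎

For a target that is not canonical, Proposition 1 gives a weaker bound. Take $d=\lceil\log_\ell(n^2/\varepsilon)\rceil$. With probability at least $1-\varepsilon$, all states with equal signatures have equal behaviour. A breadth-first search that identifies states by signature then succeeds with $O(n(n^2/\varepsilon)^\alpha)$ queries.

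### B. Helpful labels

Here it costs nothing to assume that $A$ is canonical. The teacher can label the canonical quotient and give each state the label of its class. So let $A$ be canonical with exactly $n\ge2$ states.

Let $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large constant depending on $k$. Put
$$a=\lceil\ell^{1/3}\rceil\ge4^{k+1},\qquad T=\lceil8\log n/\log a\rceil,\qquad\mu=1/(aT^2).$$
The label of $q$ will consist of two symbols $g(q),h(q)\in\{1,\dots,a\}$ and a constant number of further bits. The symbol $g$ keeps explorations short, and $h$ supplies the signatures.

In Algorithm 1, and in the definition of fitting, we now use $(\gamma,g)$ as the output function. The automaton remains canonical, so Proposition 2 still applies.

**Definition 1.** Let $\rho$ be an incomplete record with open strings $v_1,\dots,v_t$ and next string $w$. Let $K(\rho)$ be the set of all states that fit $\rho$. A state $s$ is *heavy at* $\rho$ if, for some $v\in\{v_1,\dots,v_t,w\}$,
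$$|\{p\in K(\rho):pv=s\}|>\mu|K(\rho)| .$$
The landmark set $\Lambda(\rho)$ consists of the states that are heavy at $\rho$ or at some prefix of $\rho$.

These landmarks depend on $g$. The next proof handles this dependence by observing that an opened state has never been heavy, so its label has had little influence on the set of fitting states.

**Theorem 3 (Depth Theorem).** *If $g$ is random, then with probability at least $1-n^{-2}$ the exploration of every state completes with fewer than $T$ open strings.*

*Proof.* An exploration that opens $T$ strings does so within $kT$ steps. Its *shape* is the set of positions of its first $T$ openings. There are at most $2^{kT}$ shapes. Fix a state $q$ and a shape. We bound the probability that the exploration of $q$ has this shape.

The shape determines the processed strings, and in particular the open strings $v_1,\dots,v_T$. Put $s_j=qv_j$. We may assume that these states are distinct, since otherwise the probability is zero. A step at $w$ that is not an opening must record "repeat $i$" if $qw=s_i$ for an already open $v_i$, and "landmark $qw$" otherwise. Thus $q$ and the shape determine the record, apart from the values $g(s_j)$.

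For $j\le T$, let $C_j$ be the set of states that fit the part of this record before the $j$th opening, when values of $g$ are ignored. This set does not depend on $g$. Define
$$K_j=\{p\in C_j:\ g(pv_i)=g(s_i)\text{ for all }i<j\},\qquad K_{T+1}=\{q\},$$
$$K'_j=\{p\in K_j:\ pv_i\notin\{s_j,\dots,s_T\}\text{ for all }i\le j\}.$$
Then $K_1=Q$ and $K_{j+1}\subseteq\{p\in K_j:g(pv_j)=g(s_j)\}$. Let $f_j$ be the fraction of $p\in K'_j$ with $g(pv_j)=g(s_j)$, or $0$ if $K'_j$ is empty.

Reveal $g$ first outside $\{s_1,\dots,s_T\}$, and then at $s_1,\dots,s_T$ in order. Both $K'_j$ and the values $g(pv_j)$ for $p\in K'_j$ are known before $g(s_j)$ is revealed. So $f_j$ has conditional expectation at most $1/a$, and it is known once $g(s_j)$ is revealed. Hence
$$\mathbb E\prod_{j=1}^T(f_j+1/a)\le(2/a)^T.\tag{1}$$

Now suppose that the exploration of $q$ has the fixed shape. Let $\rho_j$ be its record before the $j$th opening, so that $K_j=K(\rho_j)$. For $j'\ge j$ we have $s_{j'}\notin\Lambda(\rho_{j'})$, so $s_{j'}$ is not heavy at $\rho_j$. Summing over the at most $T^2$ pairs $(i,j')$ with $i\le j\le j'$ gives
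$$|K_j\setminus K'_j|\le T^2\mu|K_j|=|K_j|/a .$$
Therefore $|K_{j+1}|\le(f_j+1/a)|K_j|$ for every $j$, and the product in (1) is at least $1/n$. By Markov's inequality this has probability at most $n(2/a)^T$.

Summing over all states and shapes bounds the failure probability by
$$n^2(2^{k+1}/a)^T\le n^2a^{-T/2}\le n^{-2}.\qquad∎$$

It remains to convey the landmarks to the learner. The labels have room for $O(n)$ bits of advice, which also suffices to correct a few errors.

**Theorem 4 (Correctness Theorem, helpful labels).** *There is a deterministic learner with the following property. For $\ell\ge\ell_0$ and $n\ge2$, every automaton with at most $n$ states has a labelling with $\ell$ labels from which it is learned exactly using*
$$O\!\left(n\Big(1+\frac{\log n}{\log\ell}\Big)(\log n)^{21\alpha}\right)$$
*label queries.*

*Proof.* The bound increases with $n$ and the one-state case is trivial, so we keep the assumptions above. Fix $g$ as in Theorem 3. Every exploration has at most $kT$ steps, and at most $T/\mu$ states are heavy at each record that it passes through. So every landmark set that occurs has size at most $H=kaT^4$.

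*Crowded records.* Put $W=kTH\lceil\log n\rceil$. Call a record *crowded* if it is a prefix of the complete records of more than $W$ states. Prefixes of crowded records are crowded. By Proposition 2 crowded records are incomplete, so their length is less than $kT$. At most $n/W$ of them have any given length. Hence there are at most $n/(H\lceil\log n\rceil)$ in all.

The *short record* of $q$ is the shortest prefix of its record that is not crowded. At most $W$ states share a short record.

*Good states.* Put $d=\lceil\log_a(3W\log n)\rceil$, and compute signatures $\sigma_d$ from $\gamma$ and $h$. Associate with each state $q$ the following pairs:

- for every step of its short record, the pairs $(qw,s)$, where $w$ is the string processed and $s$ is a current landmark or an earlier open state;
- the pairs $(q,p)$, where $p$ has the same short record as $q$.

There are at most $kT(H+T)+W\le3W$ such pairs, and they do not depend on $h$. Call $q$ *good* if in each of its pairs of distinct states the signatures differ, and *bad* otherwise.

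For random $h$, Proposition 1 shows that $q$ is bad with probability at most $3Wa^{-d}\le1/\log n$. So the teacher can fix $h$ such that at most $kn/\log n$ transitions enter bad states.

*The labelling.* The teacher chooses a spanning tree directed away from $q_0$, and numbers the states in its breadth-first order. The advice is a self-delimiting string that lists each crowded record with its landmark set, and each transition that enters a bad state.

A record entry takes $O(\log n)$ bits, since a value of $(\gamma,g)$ can be given by the number of a state that has it. So a crowded record and its landmarks take $O(H\log n)$ bits, and the whole advice takes $O(n)$ bits.

The label of $q$ contains $g(q)$, $h(q)$, $k$ bits marking the tree edges that leave $q$, one bit telling whether $q$ is good, and the next $O(1)$ bits of the advice. This needs at most $2^ca^2$ labels, where $c$ depends only on $k$. For $\ell\ge\ell_0$ this is at most $\ell$.

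*The learner.* With $n$ queries the learner traverses the tree. It obtains the advice and a set $P$ containing one access string for each state.

For each $x\in P\cup P\Sigma$ it runs Algorithm 1 on $[x]$ until the record is not among those listed. It replaces equality of states by equality of signatures, taking the first match if there are several. It reads the signature of a landmark through its access string. The *name* of $x$ is the resulting record together with $\sigma_d([x])$. The name depends only on $[x]$.

For a good state this procedure produces the true short record. Hence distinct good states have distinct names. A transition that is not listed in the advice enters a good state, and the learner identifies it as the unique good state with the right name. So every transition is learned correctly.

*The cost.* At most $(k+1)n$ strings are named, each with at most $kT$ signatures. This takes $O(nTk^d)$ queries. We have $T\le1+24\log n/\log\ell$. Also
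$$a^d\le3aW\log n=O(a^2T^5\log^2n)=O(a^2\log^7n).$$
Since $\log_ak\le\min(1,3\alpha)$, it follows that $k^d=(a^d)^{\log_ak}=O((\log n)^{21\alpha})$. ∎

## IV. Performance Analysis

We now show that the exponents of both $n$ and $1/\varepsilon$ in Theorem 2 are optimal. Random labels usually expose any one combination lock. Among many short locks, however, one may have labels that hide it completely.

**Theorem 5 (Lower Bound Theorem).** *Fix $k,\ell\ge2$, let $n$ be large, and let $1/n\le\varepsilon\le1/3$. Suppose that a randomised learner makes at most $t$ queries, and learns every randomly labelled canonical DFA with at most $n$ states with probability at least $1-\varepsilon$. Then*
$$t=\Omega\big((n/\log n)^{1+\alpha}\varepsilon^{-\alpha}\big).$$

*Proof.* Put $m=\lfloor n/(2\log n)\rfloor$ and $D=\lfloor\log_\ell(m/(8\varepsilon))\rfloor$. Then $1\le D\le2\log n-3$. Let $0$ and $1$ be two letters of $\Sigma$.

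We define a random target. It has a rejecting sink $z$ and accepting states $c_1,\dots,c_m$. The initial state is $c_1$, and $c_i0=c_{i+1}$ for $i<m$. Independently for each $i$, with probability $1/2$ we attach a *lock* $(i,x)$ with a uniformly random key $x=x_1\cdots x_D\in\Sigma^D$. The lock consists of new rejecting states $s_1,\dots,s_D$ with
$$c_i1=s_1,\qquad s_jx_j=s_{j+1}\ \ (j<D),\qquad s_Dx_D=c_i .$$
All other transitions enter $z$. There are at most $1+m(D+1)\le n$ states.

The target is canonical. Strings of zeros distinguish the states $c_i$ from each other. Only $z$ cannot reach an accepting state. The shortest string accepted from a lock state determines the position of that state by its length, and the lock by the state $c_i$ that it reaches.

An *instance* is such a target together with its random labels. Call a lock *dark* if all its states have the label of $z$. The probability that there is no dark lock is
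$$(1-\ell^{-D}/2)^m\le e^{-4\varepsilon}\le1-2\varepsilon .$$
Fix the learner's coins so that it succeeds with probability at least $1-\varepsilon$ over the instance. Let $\mathcal S$ be the set of instances that have a dark lock and on which it succeeds. Then $\Pr[\mathcal S]\ge\varepsilon$.

For $I\in\mathcal S$, let $(i,x)$ be the first dark lock. Obtain $I'$ by deleting this lock and setting $c_i1=z$. Then $\Pr[I]=(k\ell)^{-D}\Pr[I']$, and $I$ is determined by $I'$ and $(i,x)$.

Say that a query *tries* $(i,x)$ in $I'$ if its path first enters $z$ from $c_i$ on the letter $1$, and its next $D$ letters spell $x$. Each query tries at most one pair. A query that does not try $(i,x)$ has the same answer in $I$ and $I'$, because the lock is dark.

So either the run on $I'$ tries $(i,x)$, or the runs on $I$ and $I'$ coincide. In the second case the hypothesis returned on $I'$ accepts the language of $I$. Given $I'$, this language determines $(i,x)$, since no other single added lock makes $0^{i-1}1x$ accepted.

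Thus each $I'$ arises from at most $t+1$ members of $\mathcal S$, and
$$\varepsilon\le\Pr[\mathcal S]\le(t+1)(k\ell)^{-D}.$$
Finally $(k\ell)^D=(\ell^D)^{1+\alpha}\ge(m/(8\varepsilon\ell))^{1+\alpha}$. ∎

**Corollary 1.** *For fixed $k,\ell\ge2$ and $1/n\le\varepsilon\le1/3$, the query complexity of learning randomly labelled canonical automata is $n^{1+o(1)}(n/\varepsilon)^\alpha$. No constant number of random labels allows learning with $O(n\log n)$ queries.*

*Proof.* Combine Theorems 2 and 5, noting that $\alpha>0$. ∎

**Corollary 2.** *Fix $\eta>0$. (i) A constant number of helpful labels allows every automaton to be learned with $O(n\log^{1+\eta}n)$ queries. (ii) For $\log^\eta n\le\ell\le n$, the query complexity of learning helpfully labelled DFA is $\Theta(n\log n/\log\ell)$.*

*Proof.* For (i), take $\ell\ge\max(\ell_0,k^{21/\eta})$ in Theorem 4. For (ii), note that $(\log n)^{21\alpha}\le k^{21/\eta}$, so Theorem 4 gives the upper bound.

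The lower bound is the counting argument of [2]. Let one letter act as an $n$-cycle, let only the initial state accept, and choose the other transitions freely. This gives $n^{(k-1)n}$ inequivalent DFA, while each query has at most $2\ell$ possible answers. ∎

### A. Results and Interpretation

Table I compares the bounds for fixed $k$ and constant failure probability.

**Table I: Number of label queries**

| Setting | Bounds from [2] | This paper |
|---|---|---|
| Random labels, constant $\ell$, canonical target | $\Omega(n\log n)$, $O(n^{1+4\alpha})$ | $n^{1+\alpha+o(1)}$, tight |
| The case $k=\ell=2$ | $\Omega(n\log n)$, $O(n^5)$ | $n^{2+o(1)}$, tight |
| Helpful labels, large constant $\ell$ | $\Omega(n\log n)$, $O(n^{1+\eta})$ | $O(n\log^{1+\eta}n)$ |
| Helpful labels, $\ell=\lceil\log^\eta n\rceil$ | $\Omega(n\log n/\log\log n)$, $n^{1+o(1)}$ | $\Theta(n\log n/\log\log n)$ |

The same exponent $\alpha$ governs both versions, because a signature with error probability $\delta$ costs about $\delta^{-\alpha}$ queries. With random labels all $n^{1+o(1)}$ signature tests must succeed, so $\delta$ is about $1/n$. A teacher can list the transitions on which the learner would fail, so an inverse polylogarithmic $\delta$ is enough. Theorems 4 and 5 together show that, for every constant $\ell\ge\ell_0$, helpful labels save a polynomial factor over random ones.

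## V. Conclusions

We have given two versions of the LDS algorithm. The random version, with its matching lower bound, answers the question of [2] on random labellings and determines the exponent $1+\log k/\log\ell$ for canonical targets. The helpful version applies to every automaton and meets the counting bound for $\log^\eta n\le\ell\le n$.

Two problems remain. For randomly labelled targets that are not canonical, we have only placed the exponent between $1+\alpha$ and $1+2\alpha$. For a constant number of helpful labels, it is still open whether the last factor $\log^\eta n$ can be removed.
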